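\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\MM{{\mathcal M}}
\def\PP{{\mathcal P}}
\def\FF{{\mathcal F}}
\def\GG{{\mathcal G}}
\def\Var{\operatorname{Var}}
\def\one{{\mathbf 1}}
\def\eps{\varepsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newenvironment{proof}{\noindent{\bf Proof:} }{\hspace*{\fill}$\square$\medskip\par}

\title{On the fluctuations of the maximum of a random assignment process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a square matrix with i.i.d.\ entries, we compare the maximum of the
assignment process with the sum of the row maxima. For every $p>1$, their
central absolute moments of order $p$ agree up to a factor depending only on $p$.
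This holds for every size of the matrix and for every distribution for which
these moments are finite. In particular, the variance of the maximum is given,
up to an absolute factor, by an explicit integral of the quantile function.
\end{abstract}

\section{Introduction}

Let $(X_{ij})$ be an $n\times n$ matrix of independent random variables with the
same distribution $\PP$. The \textit{random assignment process} is the family of
sums
\[
   S(\pi)=\sum_{i=1}^n X_{i\pi(i)}
\]
indexed by the permutations $\pi$ of $[n]=\{1,\dots,n\}$. Its maximum is bounded
by the sum of the row maxima,
\[
   \MM_n:=\max_\pi S(\pi)\ \le\ \Sigma_n:=\sum_{i=1}^n\max_{j}X_{ij},
\]
and $\Sigma_n$ is a sum of $n$ independent copies of $M_n:=\max_j X_{1j}$. We write
\[
   g(x):=\inf\{r:\P(X_{11}\ge r)\le x\},\qquad 0<x<1,
\]
for the tail quantile function.

Lifshits and Tadevosian \cite{LT} proved that
$\E\MM_n\sim\E\Sigma_n\sim n\,g(1/n)$ if the entries are integrable and $g$ is
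unbounded and slowly varying at zero. The Gaussian case is due to Mordant and
Segers \cite{MS}. See \cite{Mos} for rectangular matrices and \cite{CLTX} for
other combinatorial structures. We ask whether the row maxima also determine the
size of the \textit{fluctuations} of $\MM_n$, and what has to be assumed about
$\PP$ for this.
\medskip

Fluctuations have been studied mostly for the minimal assignment with positive
costs. For uniform costs, Talagrand \cite{Tal} and Lee and Su \cite{LS} bounded
the variance by $1/n$ times a logarithmic factor. For exponential costs,
W\"astlund \cite{Was} found an exact formula, which gives the asymptotics
$4(\zeta(2)-\zeta(3))/n$. Chatterjee \cite{Cha} proved that the fluctuations are
at least of order $n^{-1/2}$ for a class of smooth densities on the half-line,
and pointed out that a matching upper bound was not known for non-exponential
costs. Recently, Mordant \cite{Mor} proved a central limit theorem for uniform
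costs.

Less is known for maxima with unbounded entries. In the Gaussian case,
\cite{MS} gives $1\le\Var\MM_n=o(n)$, and Cheng, Liu, Tkocz and Xu
\cite[Section 4.2]{CLTX} asked for the true order.
\medskip

It turns out that our question has a positive answer with no regularity
assumptions at all. Write $\|Y\|_p=(\E|Y|^p)^{1/p}$.

\begin{thm}\label{t:main}
For every $p\in(1,\infty)$ there is a constant $C_p$ with the following property.
For every $n\ge1$ and every distribution $\PP$, the moment $\E|\MM_n|^p$ is finite
if and only if $\E|M_n|^p$ is finite, and in this case
\begin{equation}\label{e:main}
  C_p^{-1}\,\|\Sigma_n-\E\Sigma_n\|_p\le\|\MM_n-\E\MM_n\|_p
  \le C_p\,\|\Sigma_n-\E\Sigma_n\|_p .
\end{equation}
\end{thm}

\begin{cor}\label{c:var}
If $\E M_n^2<\infty$, then, up to absolute constant factors,
\[
  \Var\MM_n\asymp n\Var M_n\asymp
  n^2\int_0^1\bigl(g(x)-g(1-e^{-1/n})\bigr)^2(1-x)^{n-1}dx .
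\]
\end{cor}

The distribution may have atoms, gaps or heavy tails, and it may depend on $n$.
For standard Gaussian entries we get $\Var\MM_n\asymp n/\log n$, which answers
the question from \cite{CLTX}. For entries with values $0$ and $1$ we get the
order of the variance of the matching number of a random bipartite graph,
uniformly in the edge probability.

The relation $\Var\MM_n\asymp n\Var M_n$ cannot be improved to an asymptotic
equality. Indeed, if $-X_{ij}$ is exponential, the ratio of the two sides tends
to $4(\zeta(2)-\zeta(3))\approx1.77$ by \cite{Was}. We make no attempt to optimize
the constants.
\medskip

In Section \ref{s:poisson} we reveal the entries from the best to the worst and
express the moments through the resulting martingale. Its increments are
controlled by the dual variables of the assignment problem, which we study in
Section \ref{s:dual}. The key step is Lemma \ref{l:low}. It implies that a large
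dual variable of a column is explained, with negligible exceptions, by the
absence of good entries in that column. Theorem \ref{t:main} is proved in Section
\ref{s:proof}, and Section \ref{s:ex} contains examples.

\section{Poisson representation}\label{s:poisson}

Fix $p>1$ and put $\bar p=\max(p,2)$. The positive constants $C,c$, and those
implied by $\lesssim$ and $\asymp$, depend only on $p$ unless a subscript
indicates otherwise. For a set, $|\cdot|$ denotes its cardinality or its Lebesgue
measure. We write $y_+$ and $y_-$ for the positive and negative parts of $y$.

\subsection{Reduction of the problem}

Let $\eta$ be a Poisson process on $[n]^2\times(0,\infty)$ whose intensity $\mu$ is
the product of the counting measure and $dt/n$. A point $z=(i,j,t)$ has row $i$,
column $j$ and \textit{level} $t$. Let $t_{ij}$ be the lowest level in the cell
$(i,j)$, and let
\[
   \rho_i=\min_j t_{ij},\qquad \gamma_j=\min_i t_{ij}.
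\]
The $\rho_i$ are independent standard exponential variables, and so are the
$\gamma_j$.

The function $f(t)=-g(1-e^{-t/n})$ is non-decreasing, and the \textit{costs}
$c_{ij}=f(t_{ij})$ are distributed as the $-X_{ij}$. So we may assume that
\[
   -\MM_n=A:=\min_\pi\sum_i c_{i\pi(i)},\qquad -\Sigma_n=\sum_i f(\rho_i).
\]
Subtracting a constant from $f$, we also assume that $f(1)=0$. For a function
$\phi$ on $(0,\infty)$ define the norm
\[
   N(\phi)=\Bigl\|\Bigl(\sum_i\phi(\rho_i)^2\Bigr)^{1/2}\Bigr\|_p .
\]
If $\E|M_n|^p<\infty$, then
\begin{equation}\label{e:N}
   \|\Sigma_n-\E\Sigma_n\|_p\asymp N(f).
\end{equation}
Indeed, by symmetrization and Khinchine's inequality, the left side is comparable
to $\|(\sum_i(f(\rho_i)-f(\rho_i'))^2)^{1/2}\|_p$, where $(\rho_i')$ is an
independent copy of $(\rho_i)$. This is at most $2N(f)$. It is at least $N(f)/e$
by Jensen's inequality, because $\E|y-f(\rho_i')|\ge|y|/e$ for every real $y$.

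Thus \eqref{e:main} amounts to
\begin{equation}\label{e:goal}
   \|A-\E A\|_p\asymp N(f).
\end{equation}
Corollary \ref{c:var} is the case $p=2$ of \eqref{e:N} and \eqref{e:goal}.

We first check \eqref{e:goal} with constants depending on $n$. Let
$\tau=\min_\pi\max_i t_{i\pi(i)}$. If $\tau>s$, then by the Frobenius--K\"onig
theorem some $k\times(n+1-k)$ submatrix has no point of level at most $s$. Hence
\begin{equation}\label{e:crude}
   \sum_i f(\rho_i)\le A\le nf(\tau),\qquad \P(\tau>s)\le4^ne^{-s},
\end{equation}
and so $\|A\|_p\le C_n\|f(\rho_1)\|_p$. Conversely, $A\ge f(\rho_1)$ if $\rho_i>1$
for all $i\ge2$, and $A\le f(t_{11})$ if $t_{ii}\le1$ for all $i\ge2$. This gives
$\|A\|_p\ge c_n\|f(\rho_1)\|_p$ and proves the claim on finiteness of moments. It
also shows that $\P(A\ge0)$ and $\P(A\le0)$ are at least $c_n$, whence
$\|A\|_p\le C_n\|A-\E A\|_p$. So \eqref{e:goal} holds for bounded $n$.

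Next we regularize $f$. For $k\ge2$, truncate $f$ at $\pm k$, average it over
$[(1-1/k)t,\,t]$ and add $t/k$. The resulting functions $f_k(t)$ converge to $f(t)$
almost everywhere, and $-f_-(t/2)\le f_k(t)\le f_+(t)+t$. By \eqref{e:crude} and
dominated convergence, \eqref{e:main} passes to the limit.

Therefore, \textit{from now on we assume that $n\ge n_0(p)$, that $f$ is continuous
and strictly increasing with $f(1)=0$, and that $f(t)\to\infty$ as $t\to\infty$,
with $f(t)=O(1+t)$.}
\medskip

We record some properties of $N$. Extend $\phi$ by zero to $(-\infty,0]$. Then
\begin{equation}\label{e:shift}
   N(\phi(\cdot-L))\le e^{-L/\bar p}N(\phi),\qquad L\ge0 .
\end{equation}
To see this, note that $\phi(\rho_i-L)$ is distributed as $\delta_i\phi(\rho_i)$
with independent Bernoulli variables $\delta_i$ of mean $e^{-L}$. Conditionally on
$(\rho_i)$, bound the $L^p$ norm by the $L^{\bar p}$ norm and use the triangle
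inequality in $L^{\bar p/2}$.

For an integer $s\ge1$ define $\eps_s\in(0,1)$ by $\P(\rho_1<\eps_s)=e^{-s}$, and put
\[
   h(s)=f(s)-f(\eps_s),\qquad x_s=5s\,h(s),\qquad x_0=0 .
\]
Let $\varphi(\lambda)=\lambda^{1/p}$ for $\lambda\le1$ and
$\varphi(\lambda)=\lambda^{1/2}$ for $\lambda\ge1$. Then
\begin{equation}\label{e:env}
   h(s)\,N(\one_{(s,\infty)})\le2N(f),\qquad
   N(\one_{(s,\infty)})\ge c\,\varphi(ne^{-s}).
\end{equation}
The first bound follows from the monotonicity of $f$. The second holds because a
binomial variable with mean $\lambda$ is positive with probability at least
$\lambda/2$ if $\lambda\le1$, and exceeds $\lambda/2$ with probability at least
$1/8$ if $\lambda\ge1$.

\subsection{Martingale inequalities}

Let $\FF_t$ be generated by the points of level less than $t$. For a measurable
function $H=H(z,\eta)\ge0$ and $z=(i,j,t)$, let
$\widehat H(z)=\E[H(z,\eta)\,|\,\FF_t]$, defined by integrating out the points of
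level at least $t$. The quantity
\[
   \tn{H}=\Bigl\|\Bigl(\sum_{z\in\eta}\widehat H(z)^2\Bigr)^{1/2}\Bigr\|_p
\]
is monotone and subadditive in $H$. We write $\eta\pm z$ for adding or removing a
point, and we use the following standard facts.

1) \textit{The Mecke formula:}
$\E\sum_{z\in\eta}H(z,\eta-z)=\E\int H(z,\eta)\,\mu(dz)$.

2) \textit{The Clark--Ocone formula} \cite{LP}: if $F(\eta)\in L^2$ and
$\nabla F(z)=F(\eta)-F(\eta+z)\ge0$, then
$F-\E F=-\int\widehat{\nabla F}\,d(\eta-\mu)$. By the inequalities of
Burkholder--Davis--Gundy and Doob,
$\|\int\widehat H\,d(\eta-\mu)\|_p\asymp\tn{H}$. Hence
\begin{equation}\label{e:CO}
   \|F-\E F\|_p\asymp\tn{\nabla F}.
\end{equation}

3) \textit{Kunita's inequality} \cite[Theorem 4.4.23]{App}, which gives, for $p\ge2$,
\begin{equation}\label{e:kun}
   \tn{H}\lesssim\Bigl\|\int\widehat H^2d\mu\Bigr\|_{p/2}^{1/2}
   +\Bigl(\E\int\widehat H^p\,d\mu\Bigr)^{1/p}.
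\end{equation}

4) \textit{The dual form of Doob's inequality:}
$\|\int\widehat H\,d\mu\|_r\le r\|\int H\,d\mu\|_r$ for $r\ge1$.

5) \textit{Stein's inequality} \cite[Chapter IV]{Ste}: for any filtration $(\GG_k)$
and any non-negative random variables $Y_k$,
\[
   \Bigl\|\Bigl(\sum_k\E[Y_k\,|\,\GG_k]^2\Bigr)^{1/2}\Bigr\|_p
   \lesssim\Bigl\|\Bigl(\sum_kY_k^2\Bigr)^{1/2}\Bigr\|_p .
\]
If $z_1,z_2,\dots$ are the points of $\eta$ in order of level, then
$\widehat H(z_k)=\E[H(z_k,\eta-z_k)\,|\,z_1,\dots,z_k]$. Hence
\begin{equation}\label{e:stein}
   \tn{H}\lesssim\Bigl\|\Bigl(\sum_{z\in\eta}H(z,\eta-z)^2\Bigr)^{1/2}\Bigr\|_p .
\end{equation}

We now describe the error terms that we can afford. Put $\lambda_s=ne^{-1.2s}$.
Call a sequence of non-negative random variables $Y_0,Y_1,\dots$ \textit{small} if
\[
   \|Y_s\|_r\le C(1+s)^C\bigl(\lambda_s+\lambda_s^{1/r}\bigr)
   \qquad\text{for } r\in\{1,\bar p/2\}\text{ and all } s .
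\]
What matters is that $\lambda_s$ decays faster than $ne^{-s}$, the expected number
of rows with no point below level $s$.

\begin{lem}\label{l:small}
If the sequence $\mu\{z:H(z,\eta)>x_s\}$ is small, then $\tn{H}\lesssim N(f)$.
\end{lem}

\begin{proof}
Let $G_s=\one\{H>x_s\}$ and $Y_s=\int G_s\,d\mu$, and note that $\widehat G_s\le1$.
If $p\le2$, then both $\tn{G_s}^p$ and $\tn{G_s}^2$ are at most
$\E\sum_{z\in\eta}\widehat G_s(z)=\E Y_s$. If $p>2$, then \eqref{e:kun} and the dual
Doob inequality give $\tn{G_s}\lesssim\|Y_s\|_{p/2}^{1/2}+(\E Y_s)^{1/p}$. In both
cases
\[
   \tn{G_s}\lesssim(1+s)^C\varphi(\lambda_s)
   \lesssim(1+s)^Ce^{-0.2s/\bar p}\,\varphi(ne^{-s-1}).
\]
Since $H\le\sum_{s\ge0}x_{s+1}G_s$, the claim follows from \eqref{e:env}.
\end{proof}

\section{Dual variables}\label{s:dual}

Let $A_{ij}$ be the minimal assignment cost after row $i$ and column $j$ are
deleted, and let $\theta_{ij}=A-A_{ij}$. Then $\theta_{ij}\le c_{ij}$ and
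\begin{equation}\label{e:grad}
   \nabla A(i,j,t)=(\theta_{ij}-f(t))_+ .
\end{equation}

\subsection{Construction and basic properties}

We single out row $1$ and put $R=\{2,\dots,n\}$, $\kappa_j=\min_{i\in R}t_{ij}$ and
$m=\lceil n/20\rceil$. Define
\[
   v_j=b-A_{1j},\qquad u_i=\min_j(c_{ij}-v_j),\qquad i,j\in[n],
\]
where $b$ is chosen so that the $m$-th smallest of $u_2,\dots,u_n$ equals $0$. All
these variables except $u_1$ depend only on the rows in $R$. We have
$u_i+v_j\le c_{ij}$, and we call the cell $(i,j)$ \textit{tight} if equality holds.
Since $A=\min_j(c_{1j}+A_{1j})=u_1+b$,
\begin{equation}\label{e:theta}
   \theta_{1j}=u_1+v_j .
\end{equation}
The use of such marginal values as dual variables is classical \cite{Leo}. In the
form of rooted shortest-path potentials, the same variables appear in \cite{Mor}.

Let $\pi_j$ be an optimal matching of $R$ onto $[n]\setminus\{j\}$.

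\begin{lem}\label{l:tight}
(a) All cells of every $\pi_j$ are tight.

(b) Any $k\ge1$ rows of $R$ contain $2k$ tight cells which together meet at least
$k+1$ columns.

(c) At least $m$ columns satisfy $v_j\ge f(\kappa_j)$.

(d) $\theta_{ij}\le u_i+v_j$ for all $i,j\in[n]$.
\end{lem}

\begin{proof}
(a) Let $l=\pi_j(i)$ and $k\in[n]$. Take the multigraph formed by $\pi_j$, $\pi_k$
and the edge $(i,k)$, and remove one copy of $(i,l)$. The columns $j$ and $l$ now
have degree one, while all other columns and all rows of $R$ have degree two. So
the multigraph consists of even cycles and a path from $j$ to $l$. It splits into
two matchings of $R$, one missing $j$ and the other missing $l$. Therefore
\[
   A_{1j}+A_{1k}+c_{ik}-c_{il}\ge A_{1j}+A_{1l},
\]
that is, $c_{ik}-v_k\ge c_{il}-v_l$.

(b) If $i\in R$ and $(i,l)$ is tight, then $(i,\pi_l(i))$ is another tight cell. So
the given rows contain at least $2k$ tight cells. One of them, say $(i,l)$, and the
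$k$ cells of $\pi_l$ in these rows already meet $k+1$ columns.

(c) Take the columns matched by $\pi_1$ to $m$ rows with $u_i\le0$.

(d) By (a) and \eqref{e:theta}, $A=\sum_ku_k+\sum_lv_l$. On the other hand,
$A_{ij}\ge\sum_{k\ne i}u_k+\sum_{l\ne j}v_l$.
\end{proof}

For a bounded non-random Borel set $Q\subset[n]\times(0,\infty)$ put
\[
   \Lambda_Q(x)=\frac1n\sum_j\bigl|\{t:\ (j,t)\notin Q,\ f(t)<x+v_j\}\bigr|,
   \qquad \Lambda=\Lambda_\emptyset .
\]
This is a continuous non-decreasing function of $x$, determined by the rows in $R$.
Part (b) of the next lemma is in the spirit of Dyer, Frieze and McDiarmid
\cite{DFM}.

\begin{lem}\label{l:mass}
Let $T\subset[n]$, and let $\P'$ be the law of $\eta$ conditioned to have no points
in $T\times Q$.

(a) If $1\in T$, then $\P'(u_1\ge x\,|\,\text{rows in }R)=e^{-\Lambda_Q(x)}$. In
particular, $\Lambda(u_1)$ is standard exponential under $\P$.

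(b) If $i\in T\cap R$, then $\E'\Lambda_Q(u_i)\le2$.
\end{lem}

\begin{proof}
Under $\P'$ the process $\eta$ is Poisson, with $\mu$ restricted to the complement
of $T\times Q$. Part (a) is a void probability for row $1$.

For (b), note that the costs are independent and have no atoms. The alternating
sum of the costs along a cycle of tight cells vanishes, so almost surely the tight
cells in $R\times[n]$ form a forest. This forest has at most $2n-2$ edges. By Lemma
\ref{l:tight}(b), each row of $R$ then contains exactly two tight cells.

Suppose that $f(t)<u_i+v_j$, and add the point $(i,j,t)$. It becomes the lowest
point of its cell. Let $l=\pi_j(i)$. Replacing $(i,l)$ by $(i,j)$ in $\pi_j$ gives a
matching which misses $l$. In terms of the old configuration, its cost is
\[
   A_{1j}-u_i-v_l+f(t)<A_{1j}+v_j-v_l=A_{1l}.
\]
So the new optimal matching missing $l$ uses the cell $(i,j)$, which is therefore
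tight in the new configuration. By the Mecke formula, $\E'\Lambda_Q(u_i)$ is at
most the expected number of tight cells in row $i$.
\end{proof}

\subsection{Tail estimates}

For $x\ge0$ let $I(x)=\{i\in R:u_i<-x\}$. By the choice of $b$, we have
$|I(x)|<n/20$. Expansion arguments for random assignments go back at least to
\cite{Tal}. Here we combine one with the fact that each row has \textit{two} tight
cells, and this brings the exponent above $1$.

\begin{lem}\label{l:low}
The sequence $|I(x_s)|$ is small.
\end{lem}

\begin{proof}
The case $s=0$ is trivial. Fix $s\ge1$ and write $h=h(s)$. In this proof we
consider only the points in the rows of $R$.

For $1\le k<n/20$, let $B_k$ be the following event. There exist sets
$I\subset I'\subset R$ with $|I|=k$ and $|I'|=\lfloor4k/3\rfloor$, a set $J$ of
columns with $k+1\le|J|\le2k$, and positive integers $(r_j)_{j\in J}$ with sum $2k$,
such that for each $j\in J$

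(i) the $r_j$ lowest points of column $j$ lie in rows of $I$;

(ii) either $\kappa_j<\eps_s$, or all points of column $j$ of level at most $s$ lie
in rows of $I'$.
\smallskip

We claim that $B_k$ occurs whenever $|I(x)|=k$ and $|I(x-h)|\le4k/3$ for some
$x\ge h$. Take $I=I(x)$ and $I'\supset I(x-h)$. Choose $2k$ tight cells in the rows
of $I$ as in Lemma \ref{l:tight}(b). Let $J$ be the set of their columns and $r_j$
the number of chosen cells in column $j$. For a chosen cell $(i,j)$ and any
$i'\in R$,
\[
   c_{i'j}\ge u_{i'}+v_j=c_{ij}+u_{i'}-u_i .
\]
If $i'\notin I$, this gives $t_{i'j}>t_{ij}$, and (i) follows. If $i'\notin I'$ and
$\kappa_j\ge\eps_s$, it gives $c_{i'j}>f(\eps_s)+h=f(s)$, and (ii) follows.

We now estimate $\P(B_k)$. The levels in a column form a Poisson process of rate
$(n-1)/n$, with independent uniform row labels. Let $\nu$ be the number of these
levels in $(0,s]$. Since $|I'|/(n-1)\le1/10$ and $\E10^{-\nu}\le e^{-0.8s}$, a given
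column satisfies (i) and (ii) with probability at most
\[
   \Bigl(\frac k{n-1}\Bigr)^{r_j}\bigl(e^{-s}+\E10^{\,r_j-\nu}\bigr)
   \le\Bigl(\frac{40k}n\Bigr)^{r_j}e^{-0.8s}.
\]
The columns are independent. For $|J|=l$ there are at most $C^k(n/k)^{4k/3+l}$
choices of $I,I',J,(r_j)$. Since $l-2k/3\le2l/3$ for $l\le2k$, we obtain
\[
   \P(B_k)\le\sum_{l=k+1}^{2k}C^k\Bigl(\frac nk\Bigr)^{l-2k/3}e^{-0.8sl}
   \le\sum_{l=k+1}^{2k}2^{-l}\Bigl(\frac Kk\Bigr)^{2l/3},
\]
where $K$ is $\lambda_s$ times a large absolute constant. Here $l\ge2$, so
$\P(B_k)\le2^{-k}K$ for $k\ge K$. Let $k^*$ be the largest $k$ for which $B_k$
occurs, with $k^*=0$ if there is none. Then
\[
   \|k^*\|_r\le K+\Bigl(K\sum_{k\ge1}k^r2^{-k}\Bigr)^{1/r}
   \le C_r\bigl(\lambda_s+\lambda_s^{1/r}\bigr).
\]

If $|I(x_s)|>k^*$, then by the claim $|I(x)|$ grows by a factor of more than $4/3$
in each of the $5s$ steps of length $h$ from $x=x_s$ down to $x=0$. Hence, in all
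cases,
\[
   |I(x_s)|\le k^*+(3/4)^{5s}n\le k^*+\lambda_s .
\]
\end{proof}

\begin{lem}\label{l:col}
The following two sequences are small:
\[
   \bigl|\{j:\ v_j>f(\kappa_j)+x_s\}\bigr|,\qquad
   \sum_j\bigl|\{t>0:\ v_j>f(t\vee\kappa_j)+x_s\}\bigr| .
\]
\end{lem}

\begin{proof}
For $I\subset R$ with $|I|<n/20$ put
\[
   \kappa_j(I)=\min_{i\in R\setminus I}t_{ij},\qquad
   W(I)=\sum_j(1+\kappa_j(I))\,\one\{\kappa_j<\kappa_j(I)\}.
\]
For $i\in R\setminus I(x_s)$ we have $v_j\le c_{ij}+x_s$. So
$v_j\le f(\kappa_j(I(x_s)))+x_s$, and both sequences are bounded by $W(I(x_s))$.

For a fixed $I$ the terms of $W(I)$ are independent. The variable $\kappa_j(I)$ is
exponential with rate at least $1/2$. Given $\kappa_j(I)=t$, the event
$\kappa_j<t$ has probability at most $t|I|/n$. Therefore
\[
   \E e^{W(I)/4}\le(1+C|I|/n)^n\le e^{C|I|}.
\]
With the same $C$, let $Z=\max_I\{W(I)/4-(C+2s)|I|\}$. The empty set shows that
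$Z\ge0$, and
\[
   \E e^Z\le\sum_Ie^{-2s|I|}\le(1+e^{-2s})^n\le e^{\lambda_s}.
\]
It follows that $\|Z\|_r\le C_r(\lambda_s+\lambda_s^{1/r})$ for $r\ge1$: use
$Z^r\le C_r(e^Z-1)$ if $\lambda_s\le1$, and $\P(Z>\lambda_s+x)\le e^{-x}$ otherwise.
Finally,
\[
   W(I(x_s))\le4Z+4(C+2s)\,|I(x_s)|,
\]
and Lemma \ref{l:low} applies.
\end{proof}

Any row $i$ can be singled out in place of row $1$. Denote the resulting versions
of $u_1,v_j,\kappa_j$ by $U_i,v_j^{(i)},\kappa_j^{(i)}$. Then
$\theta_{ij}=U_i+v_j^{(i)}$ by \eqref{e:theta}.

\begin{lem}\label{l:row}
The sequence $|\{i:\ U_i>f(\rho_i)+2x_s\}|$ is small.
\end{lem}

\begin{proof}
Let $V_j$ be the analogue of $U_i$ for the transposed matrix. By symmetry, it
suffices to show that $|\{j:V_j>f(\gamma_j)+2x_s\}|$ is small. We may assume that
$s\ge1$.

By Lemma \ref{l:tight}(c) for the transposed matrix, for each $j$ there are at least
$m$ rows $i$ with $V_j\le\theta_{ij}-f(\rho_i)$. By Lemma \ref{l:tight}(d),
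\begin{equation}\label{e:V}
   V_j\le v_j+\Gamma,
\end{equation}
where $\Gamma$ is the $m$-th largest of the numbers $u_i-f(\rho_i)$, $i\in[n]$.

Suppose that $\Gamma>2h(s)$. Suppose also that fewer than $m/2$ of the $\rho_i$, and
fewer than $m/2$ of the $\gamma_j$, are below $\eps_s$. Then at least $m/2$ rows have
$u_i>f(\eps_s)+2h(s)$. By Lemma \ref{l:tight}(c), at least $m/2$ columns have
$v_j\ge f(\eps_s)$. On the submatrix formed by these rows and columns,
$c_{ij}\ge u_i+v_j>f(s)$, so it has no point of level at most $s$. Since
$m/2\ge n/40$, a union bound gives
\[
   \P(\Gamma>x_s)\le\P(\Gamma>2h(s))\le2\cdot2^ne^{-sn/40}+4^ne^{-sn/1600}.
\]
For $n\ge n_0(p)$ this implies $\P(\Gamma>x_s)\le Ce^{-\bar ps}$, a bound which is
trivial for bounded $s$. So the sequence $n\one\{\Gamma>x_s\}$ is small.

By \eqref{e:V} and Lemma \ref{l:col}, the sequence
$|\{j:V_j>f(\kappa_j^{(1)})+2x_s\}|$ is small. The same holds with $\kappa_j^{(2)}$
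in place of $\kappa_j^{(1)}$, and $\gamma_j=\kappa_j^{(1)}\wedge\kappa_j^{(2)}$.
\end{proof}

\section{Comparison of $\MM_n$ and $\Sigma_n$}\label{s:proof}

By \eqref{e:CO}, relation \eqref{e:goal} is equivalent to
$\tn{\nabla A}\asymp N(f)$. We prove the two inequalities separately.

\subsection{Lower bound}

\begin{prop}\label{p:lower}
Under the assumptions made in Section \ref{s:poisson}, $N(f)\lesssim\tn{\nabla A}$.
\end{prop}

\begin{proof}
Write $\theta=\theta_{11}=u_1+v_1$ and
\[
   a(t)=\E[(\theta-f(t))_+\,|\,\rho_1>t]=\E[(\theta-f(t))_+\,|\,\gamma_1>t].
\]
The two expressions agree by transposition. We show that
$N(a)\lesssim\tn{\nabla A}$ and then bound $f$ in terms of $a$.
\medskip

\textit{Step 1: projection onto the row minima.} Let $Y_i$ be the value of
$\widehat{\nabla A}$ at the lowest point of row $i$. By the Mecke formula and
\eqref{e:grad}, $\E[\phi(\rho_i)Y_i]=\int\phi(t)a(t)e^{-t}dt$ for every
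$\phi\ge0$. That is, $\E[Y_i\,|\,\rho_i]=a(\rho_i)$. Since the $\rho_i$ are
independent, this conditional expectation is obtained by conditioning first on
$\rho_1,\dots,\rho_i$ and then on $\rho_i,\dots,\rho_n$. Applying Stein's
inequality twice, as in \cite{Bou}, we get
\begin{equation}\label{e:proj}
   N(a)\lesssim\Bigl\|\Bigl(\sum_iY_i^2\Bigr)^{1/2}\Bigr\|_p\le\tn{\nabla A}.
\end{equation}

\textit{Step 2: bounded levels.} We show that, for each $s\ge1$,
\begin{equation}\label{e:bulk}
   N(f\one_{(0,s]})\le C_sN(a).
\end{equation}
Let $K=4e^s$ and $I=\{i\in R:\rho_i>s,\ \Lambda(u_i)\le K\}$. By Lemma
\ref{l:mass}(b), $\E|I|\ge(n-1)e^{-s}/2$. By Lemma \ref{l:mass}(a), given the rows
in $R$, with probability at least $e^{-K}$ we have $u_1\ge u_i$ for all $i\in I$. In
that case $\theta_{1j}\ge c_{ij}>f(s)$ whenever $i\in I$ and $j=\pi_1(i)$. By the
symmetry of the columns,
\[
   \P(\theta>f(s))\ge e^{-K}\,\E|I|/n\ge c_s .
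\]
Deleting points from row $1$ cannot decrease $\theta$. So for $t\le1$,
\[
   a(t)\ge\E(\theta-f(t))_+\ge c_s\bigl(f(s)+|f(t)|\bigr).
\]
Since $N(\one_{(1,s]})\le N(\one_{(0,1]})$, this proves \eqref{e:bulk}.
\medskip

\textit{Step 3: high levels.} Fix $L\ge1$. We show that there is
$s_1=s_1(L,p)\ge L+1$ such that, for all real $s\ge s_1$,
\begin{equation}\label{e:high}
   f(s)\le C_L\,a(s-L)+8f(s-L)+4x_k,\qquad k=\lceil0.9s\rceil .
\end{equation}
Put $y=f(s)$. We may assume that $y>8f(s-L)$ and $y>4x_k$. It then suffices to show
that the event $\theta\ge y/4$ has conditional probability at least $c_L$, given
$\gamma_1>s-L$ or given $\rho_1>s-L$. Let $q=\P(\kappa_1>s)=e^{-s(n-1)/n}$.
\smallskip

\textit{Case 1: $\P(v_1\ge y/2)\ge q/4$.} By Lemma \ref{l:col}, for $s_1$ large,
\begin{eqnarray*}
   \P(v_1\ge y/2,\ \kappa_1\le s-L)&\le&\P(v_1>f(\kappa_1)+x_k)\\
   &\le&Ck^Ce^{-1.2k}\ \le\ e^{-s}/8\ \le\ q/8 .
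\end{eqnarray*}
Let $\P'$ be the law conditioned on $\gamma_1>s-L$. In Lemma \ref{l:mass} this
corresponds to $T=[n]$ and $Q=\{1\}\times(0,s-L]$. Since $v_1$ does not depend on
row $1$,
\[
   \P'(v_1\ge y/2)\ge\frac{q/8}{\P(\kappa_1>s-L)}\ge\frac{e^{-L}}8=:2\delta .
\]
At least half of the rows in $R$ have $u_i\ge0$, so Lemma \ref{l:mass}(b) gives
$\E'\Lambda_Q(0)\le4$. Thus, with $\P'$-probability at least $\delta$, both
$v_1\ge y/2$ and $\Lambda_Q(0)\le4/\delta$ hold. By Lemma \ref{l:mass}(a),
\[
   \P'(\theta\ge y/2)\ge\P'(v_1\ge y/2,\ u_1\ge0)\ge\delta e^{-4/\delta}.
\]

\textit{Case 2: $\P(v_1\ge y/2)<q/4$.} Now the set $J=\{j:v_j\ge y/2\}$ satisfies
$\E|J|<nq/4$. Let $Q=[n]\times(0,s]$ and $G=\{\Lambda_Q(y/2)\le8\}$. We claim that
$\P(G)\ge1/20$.

If $nq\le1$, then $J$ is empty with probability at least $3/4$, and in that case
$\Lambda_Q(y/2)=0$.

If $nq>1$, then $s\le2\log n$. For $n\ge n_0$, the binomial variable
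$Z=|\{i\in R:\rho_i>s\}|$ then has mean $(n-1)e^{-s}\ge0.9nq$. A row counted by $Z$
has $u_i+v_{\pi_1(i)}>y$, so either $u_i>y/2$ or $\pi_1(i)\in J$. Moreover,
$\P(\Lambda_Q(u_i)>8\,|\,\rho_i>s)\le1/4$ by Lemma \ref{l:mass}(b) with $T=\{i\}$.
Let $Z'\le Z$ count the rows of $R$ with $\rho_i>s$, $u_i>y/2$ and
$\Lambda_Q(u_i)\le8$. Then $\E Z'\ge\frac34\E Z-\E|J|\ge\frac13\E Z$, and
\[
   \P(G)\ge\P(Z'>0)\ge\frac{(\E Z')^2}{\E Z^2}
   \ge\frac19\cdot\frac{\E Z}{1+\E Z}\ge\frac1{20}.
\]
This proves the claim.

The event $G$ is invariant under permutations of the columns. So Lemma
\ref{l:tight}(c) gives $\P(G,\ v_1\ge f(\kappa_1))\ge1/400$. Also, for $s_1$ large,
\[
   \P(f(\kappa_1)<-y/4)\le\P(\kappa_1<\eps_k)\le e^{-k}\le1/800 .
\]
Hence $\P(G,\ v_1\ge-y/4)\ge1/800$. By Lemma \ref{l:mass}(a) with $T=\{1\}$,
\[
   \P(\theta\ge y/4\,|\,\rho_1>s-L)\ge e^{-L}\,\P(\theta\ge y/4\,|\,\rho_1>s)
   \ge e^{-L-8}/800 .
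\]
This completes the proof of \eqref{e:high}.
\medskip

\textit{Step 4: conclusion.} Choose $L$ so that $8e^{-L/\bar p}\le1/4$, and let
$s_0\ge\max(s_1,12)$. By \eqref{e:bulk}, \eqref{e:high} and \eqref{e:shift},
\[
   N(f)\le(C_{s_0}+C_L)N(a)+\tfrac14N(f)
   +4\sum_{k\ge0.9s_0}x_k\,N(\one_{((k-1)/0.9,\,\infty)}).
\]
By \eqref{e:shift} and \eqref{e:env}, the $k$-th term of the sum is at most
$10k\,e^{-(k-10)/(9\bar p)}N(f)$. So we can choose $s_0$, depending only on $p$, such
that the last summand is at most $\frac14N(f)$. Since $N(f)<\infty$, we get
$N(f)\lesssim N(a)$, and \eqref{e:proj} finishes the proof.
\end{proof}

\subsection{Upper bound}

\begin{prop}\label{p:upper}
Under the assumptions made in Section \ref{s:poisson}, $\tn{\nabla A}\lesssim N(f)$.
\end{prop}

\begin{proof}
For $z=(i,j,t)$ define
\begin{eqnarray*}
  H_1&=&(f(\gamma_j)-f(t))_+,\\
  H_2&=&(f(\rho_i)-f(t))_+,\\
  H_3&=&f_+(t\wedge\rho_i)\,\one\{f(t)<\theta_{ij}\},\\
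  H_4&=&\bigl(v_j^{(i)}-f(t\vee\kappa_j^{(i)})\bigr)_+,\\
  H_5&=&(U_i-f(\rho_i))_+\,\one\{f(t)<\theta_{ij}\}.
\end{eqnarray*}
We claim that $\nabla A\le H_1+\dots+H_5$. By \eqref{e:grad}, we may assume that
$f(t)<\theta_{ij}$. Since $\theta_{ij}=U_i+v_j^{(i)}$, $\theta_{ij}\le f(t_{ij})$ and
$\gamma_j=\kappa_j^{(i)}\wedge t_{ij}$,
\[
   \theta_{ij}\le(U_i)_++\min\bigl(v_j^{(i)},f(t_{ij})\bigr)
   \le(U_i)_++f(t\vee\gamma_j)+H_4 .
\]
Here $f(t\vee\gamma_j)=f(t)+H_1$ and $(U_i)_+\le f_+(\rho_i)+H_5\le H_2+H_3+H_5$. This
proves the claim. It remains to show that $\tn{H_l}\lesssim N(f)$ for each $l$.

We have $H_1=\nabla\sum_jf(\gamma_j)$ and $H_2=\nabla\sum_if(\rho_i)$. For these two
terms the bound follows from \eqref{e:CO} and \eqref{e:N}.

Let $z=(i,j,t)\in\eta$. Then $H_3(z,\eta-z)$ equals $f_+(\rho_i(\eta))$ if
$A(\eta)<A(\eta-z)$, and vanishes otherwise. In the first case every optimal
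assignment uses the point $z$, so this happens for at most one point in each row.
Hence $\tn{H_3}\lesssim N(f)$ by \eqref{e:stein}.

The variable $\mu\{H_4>x_s\}$ is an average, over $i\in[n]$, of copies of the second
variable in Lemma \ref{l:col}. So this sequence is small, and Lemma \ref{l:small}
applies to $H_4$.

Finally, let $\xi_i=\frac1n\sum_j|\{t:f(t)<\theta_{ij}\}|$. Each $\xi_i$ is
distributed as $\xi_1=\Lambda(u_1)$, which is standard exponential by Lemma
\ref{l:mass}(a). We have
\begin{eqnarray*}
   \mu\{H_5>2x_s\}&=&\sum_i\xi_i\,\one\{U_i>f(\rho_i)+2x_s\}\\
   &\le&\bar ps\,\bigl|\{i:U_i>f(\rho_i)+2x_s\}\bigr|+\sum_i(\xi_i-\bar ps)_+ .
\end{eqnarray*}
The first term is small by Lemma \ref{l:row}. For $1\le r\le\bar p/2$, the $L^r$ norm
of the second is at most $Cne^{-\bar ps/r}\le Cne^{-2s}$. So Lemma \ref{l:small}
applies to $H_5/2$.
\end{proof}

Propositions \ref{p:lower} and \ref{p:upper} prove \eqref{e:goal}, and with it
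Theorem \ref{t:main} and Corollary \ref{c:var}.

\section{Examples}\label{s:ex}

The table gives the orders of magnitude, as $n\to\infty$, for several fixed
distributions. The middle column follows from the convergence of moments of
normalized maxima \cite[Section 2.1]{Res}, and the last one from Corollary
\ref{c:var}.

\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Distribution $\PP$ & $\Var M_n$ & $\Var\MM_n$\\
\hline
$\mathcal N(0,1)$ & $1/\log n$ & $n/\log n$\\
Exponential, Gumbel, Laplace & $1$ & $n$\\
Uniform on $[0,1]$ & $n^{-2}$ & $n^{-1}$\\
$\mathrm{Beta}(1,d)$, $d>0$ & $n^{-2/d}$ & $n^{1-2/d}$\\
Pareto with index $\alpha>2$ & $n^{2/\alpha}$ & $n^{1+2/\alpha}$\\
\hline
\end{tabular}
\end{center}

In each of these cases $\|M_n-\E M_n\|_p=O(\sqrt{\Var M_n})$ for some $p>2$. By
Theorem \ref{t:main} and Rosenthal's inequality, the $L^p$ and $L^2$ norms of
$\MM_n-x$ are then comparable, uniformly in $n$ and $x$. The Paley--Zygmund
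inequality gives a number $\delta>0$, depending on $\PP$, such that
\[
   \P\bigl(|\MM_n-x|>\delta\sqrt{n\Var M_n}\,\bigr)\ge\delta
   \qquad\text{for all } n \text{ and } x .
\]
So the standard deviation is the true order of the fluctuations.
\medskip

If the entries equal $1$ with probability $\beta$ and $0$ otherwise, then $\MM_n$ is
the matching number of the random bipartite graph with edge probability $\beta$.
Corollary \ref{c:var} gives
\[
   \Var\MM_n\asymp n\,(1-\beta)^n\bigl(1-(1-\beta)^n\bigr),
\]
uniformly in $n\ge1$ and $\beta\in(0,1)$.
\medskip

For Poisson entries with a fixed mean, $\E\MM_n\sim n\log n/\log\log n$ by \cite{LT},
but the variance has no such regular behavior. Write $\P(M_n<k)=e^{-w_k}$, and let
$\nu\sim\log n/\log\log n$ be the last index with $w_\nu\ge1$. With constants
depending on the mean, $w_k/w_{k+1}\asymp k$, and so
\[
   \Var M_n\asymp\E(M_n-\nu)^2\asymp e^{-w_\nu}+w_\nu/\nu .
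\]
As $n$ grows, $w_\nu$ repeatedly runs from about $1$ to a value of order $\nu$.
Therefore the order of $\Var\MM_n$ oscillates between $n(\log\log n)^2/\log n$
and $n$.

\begin{thebibliography}{99}

\bibitem{App} D.~Applebaum, \textit{L\'evy Processes and Stochastic Calculus},
2nd ed., Cambridge University Press, 2009.

\bibitem{Bou} J.~Bourgain, Walsh subspaces of $L^p$-product spaces,
\textit{S\'eminaire d'Analyse Fonctionnelle 1979--1980}, \'Ecole Polytechnique, 1980.

\bibitem{Cha} S.~Chatterjee, A general method for lower bounds on fluctuations of
random variables, \textit{Ann. Probab.} 47 (2019), 2140--2171.

\bibitem{CLTX} Y.~Cheng, Y.~Liu, T.~Tkocz, A.~Xu, Typical values of extremal-weight
combinatorial structures with independent symmetric weights, arXiv:2211.12348.

\bibitem{DFM} M.~E.~Dyer, A.~M.~Frieze, C.~J.~H.~McDiarmid, On linear programs with
random costs, \textit{Math. Program.} 35 (1986), 3--16.

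\bibitem{LP} G.~Last, M.~D.~Penrose, Martingale representation for Poisson processes
with applications to minimal variance hedging, \textit{Stochastic Process. Appl.}
121 (2011), 1588--1606.

\bibitem{LS} S.~Lee, Z.~Su, On the fluctuation in the random assignment problem,
\textit{Commun. Korean Math. Soc.} 17 (2002), 321--330.

\bibitem{Leo} H.~B.~Leonard, Elicitation of honest preferences for the assignment of
individuals to positions, \textit{J. Political Economy} 91 (1983), 461--479.

\bibitem{LT} M.~A.~Lifshits, A.~A.~Tadevosian, On the maximum of random assignment
process, \textit{Statist. Probab. Lett.} 187 (2022), 109530.

\bibitem{Mor} G.~Mordant, A central limit theorem for the random assignment problem,
arXiv:2608.05123.

\bibitem{MS} G.~Mordant, J.~Segers, Maxima and near-maxima of a Gaussian random
assignment field, \textit{Statist. Probab. Lett.} 173 (2021), 109087.

\bibitem{Mos} T.~Moskalenko, On the properties of the maximum of a random assignment
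process, arXiv:2509.17067.

\bibitem{Res} S.~I.~Resnick, \textit{Extreme Values, Regular Variation, and Point
Processes}, Springer, 1987.

\bibitem{Ste} E.~M.~Stein, \textit{Topics in Harmonic Analysis Related to the
Littlewood--Paley Theory}, Princeton University Press, 1970.

\bibitem{Tal} M.~Talagrand, Concentration of measure and isoperimetric inequalities
in product spaces, \textit{Publ. Math. IH\'ES} 81 (1995), 73--205.

\bibitem{Was} J.~W\"astlund, The variance and higher moments in the random assignment
problem, \textit{Link\"oping Studies in Mathematics} 8 (2005).

\end{thebibliography}

\end{document}
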